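\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flin}{F_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{\textbf{Proxy Convexity for Residual Networks:\\ Gradient Descent Is Competitive with Linear Predictors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual network contains every linear predictor, so training one ought to give a loss no worse than that of the best linear predictor. Shamir (2018) proved this for the local minima of one residual unit, and Yun, Sra and Jadbabaie (2019) extended it to deep networks under geometric conditions. These results leave open what gradient descent does, since its iterates may escape to infinity, and Shamir obtained a training guarantee only by changing the architecture. We prove training guarantees for the original architectures. Our tool is the proxy convexity of Frei and Gu, with the Euclidean distance replaced by a potential adapted to the skip connection. For one unit with biases, plain SGD from a data-independent initialization comes within $\eps$ of any bounded linear predictor in $O(\eps^{-3})$ steps. This holds for any distribution with bounded inputs, any convex Lipschitz loss, and any bounded inner network, however it is trained. For deep networks with smooth blocks, gradient descent needs $\tilde O(1/\eps)$ steps under the dimension condition of Yun et al. We also show that some restriction on the initialization is necessary, and that without the dimension condition a local minimum can be almost as poor as the zero predictor, contrary to a conjecture of Yun et al.
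\end{abstract}

\section{Introduction}\label{sec:intro}

Residual networks were designed so that adding layers should not hurt: a residual branch can be set to zero, which recovers the shallower model~\cite{HZRS16}. This is a statement about what the network can represent. Whether training delivers on it is a different matter, even when the shallower model is linear. Shamir~\cite{Sha18} posed the question for the problem
\begin{equation}\label{eq:unit}
\min_{w,V,\theta}\ F(w,V,\theta):=\E\,\ell(N(x);y),\qquad N(x)=w^\top\big(x+Vf_\theta(x)\big),
\end{equation}
where $w\in\R^d$, $V\in\R^{d\times k}$, the loss $\ell$ is convex in the prediction, and $f_\theta$ is an arbitrary network. The benchmark is the linear risk $\Flin(w):=\E\,\ell(w^\top x;y)$. He showed that no local minimum of $F$ lies above $\inf_w\Flin(w)$. He also explained why this gives no guarantee for gradient methods, with or without regularization~\cite[Section 4]{Sha18}, and he proved such a guarantee only for a different architecture. Later work extended the result on local minima to several outputs~\cite{KB19} and to several blocks~\cite{YSJ19}. To our knowledge the algorithmic question has remained open, even for one block.

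We answer it using \emph{proxy convexity}, introduced by Frei and Gu~\cite{FG21}. They observed that the usual analysis of gradient descent (GD) needs only an inequality $\ip{\nabla F(\omega)}{\omega-v}\ge g(\omega)-h(v)$, where neither $g$ nor $h$ has to be the objective. We need the following form of their definition, in which the distance to $v$ may also be replaced.

\begin{definition}[Relative proxy convexity]\label{def:proxy}
Let $\Psi\ge0$ be differentiable on a neighborhood of a set $S$, and let $g,h:S\to\R$. We call $F$ \emph{$(g,h)$-proxy convex relative to $\Psi$} on $S$ if
\[
\ip{\nabla F(\omega)}{\nabla\Psi(\omega)}\ge g(\omega)-h(\omega)\qquad\text{for all }\omega\in S.
\]
Only derivatives of $F$ in the variables on which $\Psi$ depends are involved.
\end{definition}

The original notion is the case $\Psi=\frac12\norm{\omega-v}^2$, with $h$ equal to the constant $h(v)$. Following~\cite[Remark 1]{Sha18}, we say that the unit~\eqref{eq:unit} \emph{has biases} if the last coordinates of $x$ and of $f_\theta(x)$ both equal one. All entries of $w$ and $V$ are still trained.

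We prove the following, where $w^*$ is any linear predictor of norm at most $R$.
\begin{enumerate}[leftmargin=*]
\item One residual unit is proxy convex relative to a potential built from a Lorentzian norm. If the unit has biases, then stochastic gradient descent (SGD) from a data-independent initialization satisfies, with high probability,
\[
\min_{t<T}F(w_t,V_t,\theta_t)\le\Flin(w^*)+\eps,\qquad T=O(R^5/\eps^3).
\]
The inner network may be non-smooth and of any depth and width. When $F$ is continuously differentiable, GD with line search satisfies $\lim_tF(w_t,V_t,\theta_t)\le\inf_w\Flin(w)$ from an explicit open set of initializations.
\item Without biases, the same finite-time bound holds from a random initialization in high dimension. In every dimension, GD from zero reaches a classification error of at most the hinge risk of $w^*$ plus $\eps$. No guarantee on the loss is possible from every initialization.
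\item For the deep networks of Yun et al.~\cite{YSJ19} with biases, their dimension condition suffices for GD to reach $\Flin(w^*)+\eps$ in $\tilde O(1/\eps)$ steps. When the condition fails, local minima can be far worse than linear.
\end{enumerate}
In all of these results $w$ and $V$ are trained together with a common step size, and neither is projected or penalized.

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and Frobenius norms, $\op\cdot$ for the operator norm, $e_i$ for a standard basis vector, and $[x]_i$ for a coordinate. Subscripts $0$ and $t$ on parameters denote time, and $F_t$ is the objective at time $t$. Throughout, $\ell(\cdot;y)$ is non-negative and convex, and $F$ is finite. The expectation may be over a population or a finite sample.

\section{Relative Proxy Convexity in Comparison to Landscape Analyses}\label{sec:compare}

We first explain why the known results do not control training. Further literature is discussed in Section~\ref{sec:related}. The basis of Shamir's analysis is the following inequality~\cite[Theorem 1]{Sha18}, valid for $w\neq0$:
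\[
\norm{\nabla_{(w,V)}F}\ \ge\ \frac{F(w,V,\theta)-\Flin(w^*)}{\sqrt{2\norm w^2+\norm{w^*}^2\big(2+\op V^2/\norm w^2\big)}}.
\]
In the language of~\cite{FG21}, this is a proxy Polyak--\L ojasiewicz (PL) inequality at level $\Flin(w^*)$. Its constant degenerates as $w\to0$ or $V\to\infty$, so a trajectory can stay above the linear risk forever without approaching a local minimum. Proposition~\ref{prop:fail} shows that this happens. Penalizing or constraining the parameters prevents the escape, but Shamir shows that it can create new poor local minima.

For this reason his training guarantee~\cite[Section 5]{Sha18} concerns the predictor $w^\top x+u^\top f_\theta(x)$, in which the branch is wired directly to the output. Its loss is convex in $(w,u)$ for each $\theta$, so projected SGD succeeds in $O(\eps^{-2})$ steps by online convex optimization. For the actual unit~\eqref{eq:unit}, the Euclidean potential centered at $(w^*,0)$ gives instead
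\[
\ip{\nabla_{(w,V)}N(x)}{(w-w^*,V)}=N(x)-w^{*\top}x+(w-w^*)^\top Vf_\theta(x).
\]
The last term has no definite sign. Our potential cancels it exactly, at the price of multiplying the comparator by a scalar that depends on the current parameters. Proxy convexity accommodates this, because the benchmark $h$ need not be the objective.

Definition~\ref{def:proxy} also has classical relatives. Correlating an update with the gradient of a Lyapunov function is the pseudogradient method of Polyak and Tsypkin~\cite{PT73}. Invexity~\cite{Han81} correlates $\nabla F$ with an arbitrary vector field, and Shamir's proof has this form. An arbitrary field rules out poor stationary points, but a gradient field also gives a sum that telescopes along the trajectory. Our contribution is to find such fields for residual networks.

\section{Proxy Convexity Implies Linear Guarantees for One Residual Unit}\label{sec:unit}

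We begin with a general guarantee for SGD on~\eqref{eq:unit}, and then treat units with and without biases.

\subsection{Main Result}

At step $t$, SGD draws a fresh sample $(x_t,y_t)$, takes a subgradient $\ell'_t$ of $\ell(\cdot;y_t)$ at the current prediction, and sets
\[
w_{t+1}=w_t-\eta\ell'_t\big(x_t+V_tf_{\theta_t}(x_t)\big),\qquad V_{t+1}=V_t-\eta\ell'_t\,w_tf_{\theta_t}(x_t)^\top.
\]
The parameter $\theta_t$ may be any function of the earlier samples. In particular, it may be trained by backpropagation through non-smooth activations.

\begin{assumption}\label{ass:bounded}
The loss $\ell(\cdot;y)$ is $1$-Lipschitz. For some $B\ge1$, almost surely $\norm x\le B$ and $\norm{f_{\theta_t}(x)}\le B$ for all $t$.
\end{assumption}

The bound on the features holds, for instance, if $f_\theta$ ends in a normalization or a bounded activation. It plays the role of the Lipschitz assumption in~\cite[Section 5]{Sha18}. All theorems and propositions are proved in Section~\ref{sec:proofs}.

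\begin{theorem}\label{thm:sgd}
There is a universal constant $c>0$ for which the following holds. Let Assumption~\ref{ass:bounded} hold, let $R\ge1$, and let $\eps,\delta\in(0,1)$. Suppose that a reference pair $(\bar w,\bar V)$ satisfies
\[
\norm{w_0-\bar w}^2+\norm{V_0-\bar V}^2\le R^2,\qquad \mu:=\norm{\bar w}\ge10R,\qquad\norm{\bar V}\le2.
\]
Run SGD with
\[
\eta\le\frac{c\,\eps}{B^2(\mu^2+BR^3/\eps)\log(3/\delta)},\qquad T=\Big\lceil\frac{4R^2}{\eta\eps}\Big\rceil.
\]
Then with probability at least $1-\delta$, some $t<T$ satisfies $F_t\le h(\theta_t)+\eps$, where
\[
h(\theta):=\max_{1\le\lambda\le1+4R^2/\mu^2}F(\lambda\bar w,\bar V,\theta).
\]
\end{theorem}

The theorem rests on one identity. Put $\nu=\bar w/\mu$ and
\[
a=\ip w\nu,\qquad p=(V-\bar V)^\top\nu.
\]
On the cone $a>\norm p$, define
\begin{equation}\label{eq:potential}
\tau=\sqrt{a^2-\norm p^2},\qquad\lambda=\frac a\tau\ge1,\qquad\Psi(w,V)=\frac12\norm w^2-\mu\tau+\frac12\mu^2.
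\end{equation}
When $p=0$, the potential equals $\frac12\norm{w-\bar w}^2$. In general,
\begin{equation}\label{eq:gradpsi}
\nabla_w\Psi=w-\lambda\bar w,\qquad\nabla_V\Psi=\frac\mu\tau\,\nu p^\top.
\end{equation}
Write $f=f_\theta(x)$. Since $\nabla_wN=x+Vf$ and $\nabla_VN=wf^\top$, we get
\begin{align}
\ip{\nabla N(x)}{\nabla\Psi}&=(w-\lambda\bar w)^\top(x+Vf)+\lambda\bar w^\top(V-\bar V)f\notag\\
&=N(x)-\lambda\bar w^\top(x+\bar Vf).\label{eq:identity}
\end{align}
Multiply by $\ell'$, use the convexity of $\ell$, and take expectations. This gives
\begin{equation}\label{eq:proxyunit}
\ip{\nabla F}{\nabla\Psi}\ge F(w,V,\theta)-F(\lambda\bar w,\bar V,\theta),
\end{equation}
where $\nabla F$ denotes the mean stochastic subgradient in $(w,V)$. Hence $F$ is $(F,h)$-proxy convex relative to $\Psi$ wherever $\lambda\le1+4R^2/\mu^2$. We will see that this bound on $\lambda$ holds on a sublevel set of $\Psi$, so the potential also keeps the iterates where the inequality is useful.

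The theorem asks for a reference $\bar w$ that is close to $w_0$ compared with its length. We arrange this by making $w_0$ long in a direction that has little or no effect on the predictions.

\subsection{Residual Units with Biases Match Every Linear Predictor}

For a unit with biases, consider the initialization
\begin{equation}\label{eq:init}
w_0=Me_d,\qquad V_0=-e_de_k^\top,
\end{equation}
with $\theta_0$ arbitrary. Only two biases in $(w_0,V_0)$ are nonzero, and they cancel, so the network starts at the zero function. Given $w^*\in\R^d$ and $u^*\in\R^k$, set
\begin{equation}\label{eq:reference}
\bar w=w^*+(M-[w^*]_d)e_d,\qquad\bar V=V_0+M^{-1}e_d\big([w^*]_de_k+u^*\big)^\top.
\end{equation}
Substitution shows that $\bar w^\top(x+\bar Vf)=w^{*\top}x+u^{*\top}f$. For $M\ge\sqrt2$ we also have
\[
\norm{w_0-\bar w}^2+\norm{V_0-\bar V}^2\le\norm{w^*}^2+\norm{u^*}^2.
\]

\begin{corollary}\label{cor:bias}
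Let the unit have biases and satisfy Assumption~\ref{ass:bounded}. Let $R\ge1$ and $\eps,\delta\in(0,1)$. Initialize by~\eqref{eq:init} with $M=11\sqrt{BR^3/\eps}$, and take $\eta=c'\eps^2/(B^3R^3\log(3/\delta))$ for a small universal constant $c'$. Fix any $w^*,u^*$ with $\norm{w^*}^2+\norm{u^*}^2\le R^2$. With probability at least $1-\delta$, within $O(B^3R^5\eps^{-3}\log(3/\delta))$ steps SGD reaches an iterate with
\[
F_t\le\E\,\ell\big(w^{*\top}x+u^{*\top}f_{\theta_t}(x);y\big)+2\eps.
\]
For $u^*=0$ the right side is $\Flin(w^*)+2\eps$.
\end{corollary}

\begin{proof}
The pair~\eqref{eq:reference} has $M\le\mu\le2M$ and $\norm{\bar V}\le1+\sqrt2R/M\le2$, so Theorem~\ref{thm:sgd} applies. The reference prediction has magnitude at most $\sqrt2RB$. Scaling it by $\lambda$ therefore changes the loss by at most $4\sqrt2R^3B/M^2\le\eps$.
\end{proof}

The case $u^*\ne0$ shows that the guarantee does not come from keeping the branch inactive, since SGD also competes with any fixed readout of the features it has learned.

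The scale $M$ above grows as $\eps\to0$. This is unnecessary when $\theta$ also follows the gradient. Write $\omega=(w,V,\theta)$. By \emph{GD with line search} we mean $\omega_{t+1}=\omega_t-\eta_t\nabla F(\omega_t)$, where $\eta_t$ is the largest of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ that satisfies
\begin{equation}\label{eq:armijo}
F_{t+1}\le F_t-\tfrac12\eta_t\norm{\nabla F(\omega_t)}^2.
\end{equation}

\begin{theorem}\label{thm:limit}
Let the unit have biases, and let $F$ be continuously differentiable. Suppose that
\[
Q_0:=[w_0]_d^2-\norm{V_0^\top e_d+e_k}^2>0,\qquad4\bar\eta F_0\le Q_0.
\]
Then GD with line search satisfies $\lim_{t\to\infty}F_t\le\inf_w\Flin(w)$.
\end{theorem}

The condition $Q_0>0$ is open. It holds for~\eqref{eq:init} with any $M\neq0$, and for $V_0=0$ whenever $|[w_0]_d|>1$. The theorem needs no boundedness or Lipschitz assumption, so it covers the squared loss.

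\subsection{Residual Units without Biases}

In high dimension, a random direction can play the role of the bias.

\begin{corollary}\label{cor:random}
Let Assumption~\ref{ass:bounded} hold, and take $R,\eps,\delta,M,\eta$ as in Corollary~\ref{cor:bias}. Let $V_0=0$, and draw $w_0$ uniformly from the sphere of radius $M$. Suppose that $d\ge121B^3R^3/(\delta\eps^3)$, and fix $\norm{w^*}\le R$. With probability at least $1-2\delta$, SGD reaches $F_t\le\Flin(w^*)+3\eps$ within $O(B^3R^5\eps^{-3}\log(3/\delta))$ steps.
\end{corollary}

\begin{proof}
The mean of $\E(w_0^\top x)^2$ over $w_0$ is at most $M^2B^2/d\le\delta\eps^2$. By Markov's inequality, $\E|w_0^\top x|\le\eps$ with probability at least $1-\delta$. Apply Theorem~\ref{thm:sgd} with $\bar w=w_0+w^*$ and $\bar V=0$. Here $\frac{10}{11}M\le\mu\le2M$, so $\lambda-1\le\eps/(25BR)$. It follows that
\[
\Flin(\lambda\bar w)\le\Flin(w^*)+\lambda\eps+(\lambda-1)RB\le\Flin(w^*)+2\eps.\qedhere
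\]
\end{proof}

In arbitrary dimension, we can still control a proxy for the classification error. Take $y\in\{\pm1\}$ and the hinge loss $\ell(z;y)=\max\{0,1-yz\}$, with subgradient $-y\mathbf 1\{yz\le1\}$. As in~\cite{FG21,FCG21}, the proxy is $\E|\ell'|$. Here it equals $\Pr(yN(x)\le1)$, which bounds the error from above. We start $w$ and $V$ at zero, as in Fixup~\cite{ZDM19}.

\begin{theorem}\label{thm:zero}
Use the hinge loss, and let Assumption~\ref{ass:bounded} hold for an arbitrary sequence $\theta_t$. Let $R\ge1$, $\eps\in(0,1)$ and $\gamma=\eps/R$. Run full-batch subgradient descent on $(w,V)$ from $(0,0)$, with $\eta\le\gamma^3/(500B^3)$ and $T=\lceil13/(\eta\gamma^2)\rceil$. Then the networks $N_t$ satisfy
\[
\min_{t<T}\ \Pr\big(yN_t(x)\le1\big)\le\min_{\norm{w^*}\le R}\Flin(w^*)+\eps.
\]
\end{theorem}

In particular, on $n$ points that are linearly separable with margin $1/R$, the choice $\eps<1/n$ gives zero training loss for every bounded inner network.

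\subsection{The Initialization Cannot Be Arbitrary}

The divergence that Shamir anticipated does occur, even with two data points and a constant feature.

\begin{proposition}\label{prop:fail}
Let $k=1$, $f_\theta\equiv1$ and $\ell(z;y)=(z-y)^2$. For every $d\ge1$ and every $w_0$ with $\norm{w_0}>2$, there is a two-point distribution with $\min_w\Flin(w)=0$ on which gradient flow from $(w_0,V_0=0)$ has $F>1/4$ at all times. The distribution depends only on $w_0/\norm{w_0}$.
\end{proposition}

For $d=1$ and $M>2$, gradient flow on this problem from the random initialization of Corollary~\ref{cor:random} therefore fails with probability at least $1/2$.

\section{Proxy Convexity Implies Linear Guarantees for Deep Residual Networks}\label{sec:deep}

We now consider the architecture of Yun et al.~\cite{YSJ19}, allowing $K$ outputs:
\begin{equation}\label{eq:deep}
\begin{aligned}
z^{(1)}&=x+V^{(1)}\phi^{(1)}_\theta(x),\\
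z^{(l)}&=z^{(l-1)}+V^{(l)}\phi^{(l)}_\theta\big(U^{(l)}z^{(l-1)}\big),\qquad l=2,\dots,L,\\
N(x)&=Wz^{(L)}.
\end{aligned}
\end{equation}
Let $U\in\R^{m\times d}$ stack the matrices $U^{(l)}$, let $V=[V^{(1)},\dots,V^{(L)}]$, and let $\phi$ stack the outputs of the $\phi^{(l)}_\theta$. Then $N(x)=W(x+V\phi)$. We write $\omega=(W,V,U,\theta)$, $F(\omega)=\E\,\ell(N(x);y)$ and $\Flin(W)=\E\,\ell(Wx;y)$. GD trains all of $\omega$.

For $K=1$, Yun et al.\ proved the following~\cite[Section 4]{YSJ19}. Consider a twice-differentiable critical point at which $\E[\ell''z^{(L)}z^{(L)\top}]$ has full rank and the rows of $U$ do not span $\R^d$. Then either the point is a strict saddle or its loss is at most $\inf\Flin$. The condition on $U$ is automatic when $m<d$. We show that the same dimension condition suffices for training.

\subsection{Main Result}

Call $(\bar W,\bar V)$ an \emph{affine reference} if $\bar V\phi$ is a constant vector, independent of $x$ and $\omega$. This holds if $\bar V=0$, or if $\bar V$ uses only a constant feature. The risk $\xi:=\E\,\ell(\bar W(x+\bar V\phi);y)$ of such a reference does not depend on $\omega$.

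\begin{theorem}\label{thm:deep}
Let $F$ be continuously differentiable, let $R\ge1$, and let $\eps>0$. Let $(\bar W,\bar V)$ be an affine reference with risk $\xi$ and with $\norm{W_0-\bar W}^2+\norm{V_0-\bar V}^2\le R^2$. Let $\Lambda\ge\max\{1,\log(F_0/\eps)\}$, and suppose that for some $M\ge100R\Lambda^{3/2}$,
\begin{equation}\label{eq:deepinit}
W_0W_0^\top=M^2I_K,\qquad U_0U_0^\top\succeq M^2I_m,\qquad U_0W_0^\top=0.
\end{equation}
Let $\beta\ge1$ bound both $\norm{\nabla F}$ and the Lipschitz constant of $\nabla F$ on the closed ball $S$ of radius $4R\sqrt\Lambda$ about $\omega_0$. Then GD with $\eta\le\min\{1/\beta,R^2/F_0\}$ and $T=\lceil4R^2/(\eta\eps)\rceil$ satisfies
\[
\min_{t\le T}F_t\le\xi+\eps.
\]
\end{theorem}

We do not assume that the iterates stay in $S$. The proof shows that they remain there until the target is reached. The training time $\eta T=O(R^2/\eps)$ matches the standard bound for GD on the linear model, whatever the depth.

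For one unit the proxy was the benchmark. Here it is the function being minimized. With $\Pi=W_0^\top W_0/M^2$, we show that $F$ is $(g,\xi)$-proxy convex relative to $\Psi$ on $S$, where
\begin{equation}\label{eq:deeppsi}
\Psi=\frac12\norm{W-\bar W}^2+\frac12\norm{\Pi(V-\bar V)}^2,\qquad g=F-\frac R{2\sqrt\Lambda}\norm{\nabla F}.
\end{equation}
This combines the two conditions of~\cite{FG21}. At each point, either the potential decreases at a rate proportional to $F-\xi$, or a proxy PL inequality holds and the objective decreases.

\subsection{Guarantees under the Dimension Condition}

\begin{corollary}\label{cor:deep}
Let $F$ be continuously differentiable, let $R\ge1$ and $\eps>0$, and set $\Lambda=\log(3+\Flin(0)/\eps)$ and $M=100R\Lambda^{3/2}$. Fix $\norm{W^*}\le R$, and choose $\eta$ and $T$ as in Theorem~\ref{thm:deep}.

(a) Let $K=1$ and $m<d$. Suppose that the network has biases, meaning that $[x]_d$ and the $k$-th coordinate of $\phi^{(1)}_\theta$ equal one. Initialize $W_0^\top$ and $V_0$ by~\eqref{eq:init}, and let $U_0/M$ have orthonormal rows orthogonal to $e_d$. Then $\min_{t\le T}F_t\le\Flin(W^*)+\eps$.

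(b) Let $K+m\le d$, let $\ell$ be $1$-Lipschitz, and let $\norm x\le B$. Set $V_0=0$, and let the rows of $W_0$ and $U_0$ be $M$ times the first $K+m$ rows of a uniformly random orthogonal matrix. If $d\ge KM^2B^2/(\delta\eps^2)$, then $\min_{t\le T}F_t\le\Flin(W^*)+2\eps$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
For (a), we have $F_0=\Flin(0)$. The pair~\eqref{eq:reference} with $w^*=W^{*\top}$ and $u^*=0$ is an affine reference with $\xi=\Flin(W^*)$.

For (b), the mean of $\E\norm{W_0x}^2$ over $W_0$ is at most $KM^2B^2/d$. Hence $\E\norm{W_0x}\le\eps$ with probability at least $1-\delta$. On this event $F_0\le\Flin(0)+\eps$, and the reference $(W_0+W^*,0)$ has $\xi\le\Flin(W^*)+\eps$.
\end{proof}

Suppose that the data are bounded, and that the loss and the blocks have polynomially bounded derivatives up to second order. Examples are the squared or logistic loss with softplus, GELU or tanh networks as blocks. For a fixed architecture and a fixed $\theta_0$, the constant $\beta$ is then polynomial in $R$ and $\Lambda$, so $T=\tilde O(1/\eps)$. The degree of this polynomial may grow with the depth.

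\subsection{Poor Local Minima without the Dimension Condition}

Yun et al.\ conjectured that critical points remain of good quality when the rows of $U$ span $\R^d$, and left the removal of their conditions to future work. The conclusion of their theorem already fails at $m=d$.

\begin{proposition}\label{prop:local}
Let $d\ge1$ and $\gamma\in(0,1)$, and use the squared loss. There are a finite dataset with $\min\Flin=0$ and a network~\eqref{eq:deep} with $K=1$, $L=2$, $m=d$ and smooth bounded blocks, such that $F$ has a local minimum with
\[
F\ge(1-\gamma)\Flin(0)>0.
\]
At this point $\E[z^{(2)}z^{(2)\top}]$ has full rank.
\end{proposition}

\section{Proof of the Main Results}\label{sec:proofs}

We first prove the guarantee for SGD.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Write $\bar x=x+\bar Vf_\theta(x)$, and rename $V-\bar V$ as $V$. Then $N=w^\top(\bar x+Vf)$, and the updates keep their form. Since $\norm{\bar x}\le3B$, we may assume that $\norm{\bar x},\norm f\le B$ after replacing $B$ by $3B$ and adjusting $c$. Put
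\[
\Gamma^2=64B^2(\mu^2+BR^3/\eps).
\]
For small $c$ we have $\eta\le\eps/(2560\,\Gamma^2\log(3/\delta))$. In particular,
\begin{equation}\label{eq:eta}
5\eta\Gamma^2\le\eps,\qquad\eta\Gamma\le R,\qquad\eta RB\le\tfrac14,\qquad\eta T\le5R^2/\eps.
\end{equation}

\emph{Step 1: the potential.} Let $w_\perp=(I-\nu\nu^\top)w$ and $V_\perp=(I-\nu\nu^\top)V$. By~\eqref{eq:potential},
\begin{equation}\label{eq:twoforms}
2\Psi=\norm{w_\perp}^2+\norm p^2+(\tau-\mu)^2=\norm{w-\bar w}^2+2\mu(a-\tau).
\end{equation}
Let $S=\{a>\norm p,\ \Psi\le2R^2\}$. Since $R\le\mu/10$, every point of $S$ satisfies
\[
\norm{w_\perp}^2+\norm p^2\le4R^2,\qquad a\ge\tau\ge0.8\mu,\qquad\norm{w-\bar w}\le2R.
\]
Hence on $S$ we have $\lambda=\sqrt{1+\norm p^2/\tau^2}\le1+4R^2/\mu^2$. By~\eqref{eq:gradpsi}, also $\norm{\nabla\Psi}^2\le(2.4R)^2+(2.5R)^2\le(4R)^2$.

At initialization, $a\ge0.9\mu$ and $\norm p\le0.1\mu$, so $\tau\ge0.8\mu$. Therefore $2\mu(a-\tau)=2\mu\norm p^2/(a+\tau)\le2\norm p^2$, and~\eqref{eq:twoforms} gives $\Psi_0\le R^2$.

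Every point within distance $R$ of $S$ lies in the convex set $\mathcal K=\{a\ge0.7\mu,\ \norm p\le0.3\mu\}$. On $\mathcal K$ we have $\tau\ge0.63\mu$ and $(a^2+\norm p^2)/\tau^2\le1.45$. The second derivative of $\tau$ in a direction $(\dot a,\dot p)$ thus satisfies
\[
-\tau''=\frac{\norm{\dot p}^2-\dot a^2}\tau+\frac{(a\dot a-\ip p{\dot p})^2}{\tau^3}\le\frac{2.45}\tau\big(\dot a^2+\norm{\dot p}^2\big)\le\frac4\mu\big(\dot a^2+\norm{\dot p}^2\big).
\]
It follows that $\nabla^2\Psi\preceq5I$ on $\mathcal K$.

\emph{Step 2: the stochastic gradients.} Let $\kappa$ be the first time at which $(w_t,V_t)\notin S$ or $F_t\le h(\theta_t)+\eps$. This is a stopping time. The potential does not control $V_\perp$, so we compare $V_\perp$ with $w_\perp$. In one step from a point of $S$, the terms containing $w_\perp^\top V_\perp f$ cancel in $\norm{V_\perp}^2-\norm{w_\perp}^2$. This difference therefore increases by at most
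\[
2\eta\ell'_t\ip{w_\perp}{\bar x}+\eta^2\norm{w_\perp}^2\norm f^2\le4\eta RB+4\eta^2R^2B^2\le5\eta RB.
\]
Its initial value is at most $R^2$. So for $t<\min\{\kappa,T\}$,
\[
\norm{V_t}^2=\norm{p_t}^2+\norm{V_{t,\perp}}^2\le\norm{p_t}^2+\norm{w_{t,\perp}}^2+R^2+5\eta TRB\le30BR^3/\eps.
\]
Also $\norm{w_t}\le1.2\mu$. The stochastic gradient $G_t$ in $(w,V)$ then satisfies
\[
\norm{G_t}^2\le2B^2(1+\norm{V_t}^2)+B^2\norm{w_t}^2\le\Gamma^2.
\]

\emph{Step 3: telescoping.} For $t<\min\{\kappa,T\}$, put $X_t=\ip{G_t}{\nabla\Psi(w_t,V_t)}$. The step has length at most $\eta\Gamma\le R$, so it stays in $\mathcal K$. By Step 1 and~\eqref{eq:eta},
\[
\Psi_{t+1}\le\Psi_t-\eta X_t+\tfrac52\eta^2\Gamma^2\le\Psi_t-\eta X_t+\tfrac12\eta\eps.
\]
We have $|X_t|\le4R\Gamma$. By~\eqref{eq:proxyunit}, the mean of $X_t$ given the past satisfies $\E_tX_t\ge F_t-h(\theta_t)>\eps$.

The martingale $Z_n=\eta\sum_{t<\min\{n,\kappa\}}(\E_tX_t-X_t)$, for $n\le T$, has increments bounded by $8\eta R\Gamma$. The maximal Azuma--Hoeffding inequality gives
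\[
\Pr\Big(\max_{n\le T}Z_n>\frac{R^2}2\Big)\le\exp\Big(-\frac{R^2}{512\,\eta^2T\Gamma^2}\Big)\le\exp\Big(-\frac\eps{2560\,\eta\Gamma^2}\Big)\le\delta.
\]
Outside this event, every $n\le\min\{\kappa,T\}$ satisfies $(w_n,V_n)\in\mathcal K$ and
\[
0\le\Psi_n\le\tfrac32R^2-\tfrac12n\eta\eps.
\]
The right side is negative for $n=T$, so $\kappa<T$. Taking $n=\kappa$ shows that $(w_\kappa,V_\kappa)\in S$. The process must therefore have stopped because $F_\kappa\le h(\theta_\kappa)+\eps$.
\end{proof}

The next lemma is used for both Theorem~\ref{thm:limit} and Theorem~\ref{thm:deep}. For one unit, with $E=w/\norm w^2$ and $\bar V=0$, it is~\cite[Lemma 1]{Sha18}. The idea of using directions that no later block reads is from~\cite{YSJ19}.

\begin{lemma}\label{lem:direction}
Consider the network~\eqref{eq:deep} at a point $\omega$ where $F$ is differentiable. Let $(\bar W,\bar V)$ be an affine reference with risk $\xi$. Suppose that $E\in\R^{d\times K}$ satisfies $WE=I_K$ and $UE=0$. Then
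\[
\zeta=\big(W-\bar W,\ E\bar W(V-\bar V),\ 0,\ 0\big)\qquad\text{satisfies}\qquad\ip{\nabla F(\omega)}\zeta\ge F(\omega)-\xi.
\]
\end{lemma}

\begin{proof}
For small $s\ge0$, define $\omega(s)$ by keeping $U$ and $\theta$ fixed and setting
\[
W(s)=(1-s)W+s\bar W,\qquad V(s)=V-sE\big(W(s)E\big)^{-1}\bar W(V-\bar V).
\]
The columns of $V(s)-V$ lie in the range of $E$, which every $U^{(l)}$ annihilates. By induction on $l$, the input and output of each $\phi^{(l)}_\theta$ do not depend on $s$. Moreover, $W(s)V(s)=(1-s)WV+s\bar W\bar V$. The network at $\omega(s)$ therefore computes $(1-s)N(x)+s\bar W(x+\bar V\phi)$. Convexity of $\ell$ gives $F(\omega(s))\le(1-s)F(\omega)+s\xi$. Differentiating at $s=0$, where $\omega'(0)=-\zeta$, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $b=[w]_d$ and $q=V^\top e_d+e_k$. Because the unit has biases, $N$ depends on $b$ and on the last row of $V$ only through the term $b\,q^\top f_\theta(x)$. Thus $F$ is invariant under $(b,q)\mapsto(sb,q/s)$, which implies $b\,\partial_bF=\ip q{\nabla_qF}$. For $Q=b^2-\norm q^2$, this and~\eqref{eq:armijo} give
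\[
Q_{t+1}=Q_t+\eta_t^2\big((\partial_bF)^2-\norm{\nabla_qF}^2\big)\ge Q_t-2\bar\eta(F_t-F_{t+1}).
\]
Hence $\norm{w_t}^2\ge Q_t\ge Q_0-2\bar\eta F_0\ge Q_0/2$ for all $t$.

The sequence $F_t$ is non-increasing. If the claim fails, there are $w^*$ and $\Delta>0$ with $F_t\ge\Flin(w^*)+\Delta$ for all $t$. Let $s_t=\sum_{j<t}\norm{\omega_{j+1}-\omega_j}$ be the path length. Apply Lemma~\ref{lem:direction} with $L=1$, $E=w_t/\norm{w_t}^2$ and the reference $(w^{*\top},0)$. The resulting direction satisfies
\[
\norm\zeta\le\norm{w_t-w^*}+\frac{\norm{w^*}\norm{V_t}}{\sqrt{Q_0/2}}\le C(1+s_t),
\]
with $C$ independent of $t$. Therefore $\norm{\nabla F(\omega_t)}\ge\Delta/(C(1+s_t))$. By~\eqref{eq:armijo},
\[
F_t-F_{t+1}\ge\frac\Delta{2C}\cdot\frac{s_{t+1}-s_t}{1+s_t}\ge\frac\Delta{2C}\log\frac{1+s_{t+1}}{1+s_t}.
\]
Summing and using $F\ge0$ shows that $s_t$ is bounded. So the iterates lie in a compact set, and their gradients are bounded away from zero.

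The gradient $\nabla F$ is uniformly continuous on a compact neighborhood of that set. Hence there is an $\eta_*>0$ such that every step size at most $\eta_*$ satisfies~\eqref{eq:armijo} at every iterate. It follows that $\eta_t\ge\min\{\bar\eta,\eta_*/2\}$ for all $t$. Then $s_t\to\infty$, a contradiction.
\end{proof}

The next proof is the Perceptron argument~\cite{Nov62}, with the Lorentzian norm $\tau$ in place of the correlation with $w^*$.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
At a given step, let $\chi=\mathbf1\{yN(x)\le1\}$, $r=\E[\chi yx]$ and $s=\E[\chi yf_\theta(x)]$. Then $\norm r,\norm s\le B$, and the update is
\[
w'=w+\eta(r+Vs),\qquad V'=V+\eta ws^\top.
\]
We first show by induction that, for $t\le T$,
\begin{equation}\label{eq:growth}
\norm{w_t}^2\le3\eta t,\qquad\norm{V_t}^2\le17\eta tB/\gamma.
\end{equation}
Since $\eta T\le14/\gamma^2$, these bounds imply $\norm{w_t}\le7/\gamma$ and $\norm{V_t}^2\le238B/\gamma^3$. Using $\chi yN\le1$ and the bound on $\eta$, we get
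\begin{align*}
\norm{w'}^2-\norm w^2&\le2\eta\,\E[\chi yN]+2\eta^2B^2(1+\norm V^2)\le3\eta,\\
\norm{V'}^2-\norm V^2&\le2\eta\,\E[\chi y(N-w^\top x)]+\eta^2B^2\norm w^2\le17\eta B/\gamma.
\end{align*}
This proves~\eqref{eq:growth}.

Now suppose that some $\norm{w^*}\le R$ has $\E\chi>\Flin(w^*)+\eps$ at every step $t<T$. Since $\chi\,yw^{*\top}x\ge\chi-\ell(w^{*\top}x;y)$, we have $\ip r{w^*}>\eps$. So $w^*\neq0$, and $\nu=w^*/\norm{w^*}$ satisfies $\gamma_t:=\ip r\nu\ge\gamma$. The quantities $a=\ip w\nu$ and $p=V^\top\nu$ evolve by
\[
a'=a+\eta\ip ps+\eta\gamma_t,\qquad p'=p+\eta as.
\]
Assume that $a\ge\norm p$, as holds at $t=0$, and let $\tau=\sqrt{a^2-\norm p^2}$. We have $a+\eta\ip ps\ge\frac34a$ and $\eta aB^2\le7\eta B^2/\gamma\le\gamma/2$. Hence $a'>0$ and
\begin{align*}
a'^2-\norm{p'}^2&\ge\tau^2-\eta^2a^2B^2+\tfrac32\eta\gamma a+\eta^2\gamma^2\\
&\ge\tau^2+\eta\gamma a+\eta^2\gamma^2\ \ge\ (\tau+\eta\gamma/2)^2.
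\end{align*}
So the inequality $a\ge\norm p$ persists, and $\eta T\gamma/2\le\tau_T\le\norm{w_T}\le\sqrt{3\eta T}$. This gives $\eta T\le12/\gamma^2$, contradicting the choice of $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\nu=-w_0/\norm{w_0}$, and let $(x,y)$ be uniform on $\{(\nu,1),(0,0)\}$. Then $\Flin(\nu)=0$. The flow keeps $w$ and $V$ on the line spanned by $\nu$. Writing $w=-s\nu$ and $V=-q\nu$, we have
\[
F=\tfrac12(sq-s-1)^2+\tfrac12(sq)^2\ge\tfrac14(1+s)^2,
\]
and
\[
\dot s=q-1-s\big((q-1)^2+q^2\big),\qquad\dot q=s(1+s-2sq).
\]
The initial point $(\norm{w_0},0)$ lies in the region $\{s>0,\ q+s/2>1\}$. We check that the flow cannot leave this region. On the boundary ray $\{s=0,\ q>1\}$ we have $\dot s>0$. On the boundary ray $\{s>0,\ q=1-s/2\}$ we have
\[
\dot q+\tfrac12\dot s=s(1-s+s^2)-\tfrac s2\big(\tfrac32-s+\tfrac12s^2\big)=\tfrac s4(1-2s+3s^2)>0.
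\]
The corner $(0,1)$ is an equilibrium, so it is not reached in finite time. Hence $s>0$ at all times, and $F>1/4$.
\end{proof}

We now turn to deep networks.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Put $D=4R\sqrt\Lambda$ and $\rho=R/(2\sqrt\Lambda)$, and let $\Psi$ be as in~\eqref{eq:deeppsi}. The matrix $\Pi$ is an orthogonal projection, so $\nabla^2\Psi\preceq I$ and $2\Psi_0\le R^2$.

\emph{Step 1: proxy convexity on $S$.} Let $A$ be the matrix with rows those of $W$ followed by those of $U$. By~\eqref{eq:deepinit}, $A_0A_0^\top\succeq M^2I$. On $S$ we have $\op{A-A_0}\le D\le M/2$. Hence $A$ has full row rank, and its pseudoinverse satisfies $\op{A^+}\le2/M$. Define
\[
E_0=W_0^\top/M^2,\qquad E=E_0-A^+(A-A_0)E_0.
\]
Then $AE=A_0E_0$, which says that $WE=I_K$ and $UE=0$. Also $\op{E-E_0}\le2D/M^2$ and $\op E\le2/M$. Since $\Pi=E_0W_0$,
\[
\op{E\bar W-\Pi}\le\op{(E-E_0)W_0}+\op{E(\bar W-W_0)}\le\frac{2(D+R)}M.
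\]
The direction $\zeta$ of Lemma~\ref{lem:direction} differs from $\nabla\Psi$ only in its $V$ component, where the difference is $(E\bar W-\Pi)(V-\bar V)$. Therefore
\[
\norm{\zeta-\nabla\Psi}\le\frac{2(D+R)^2}M\le\frac{50R^2\Lambda}M\le\rho.
\]
The lemma now gives
\begin{equation}\label{eq:deepproxy}
\ip{\nabla F}{\nabla\Psi}\ge F-\rho\norm{\nabla F}-\xi\qquad\text{on }S.
\end{equation}

\emph{Step 2: the iterates stay in $S$.} Write $\Delta_t=F_t-\xi$ and $G_t=\norm{\nabla F(\omega_t)}$. Suppose for a contradiction that $\Delta_t>\eps$ for all $t\le T$. Assume that $\omega_0,\dots,\omega_n\in S$ for some $n\le T$. Since $\eta\le1/\beta$, the descent lemma gives $\eta G_t^2\le2(\Delta_t-\Delta_{t+1})$ for $t<n$. As $\Delta_0\le F_0$, we obtain
\begin{equation}\label{eq:sums}
\sum_{t<n}\eta G_t^2\le2F_0,\qquad\sum_{t<n}\frac{\eta G_t^2}{\Delta_t}\le2\sum_{t<n}\log\frac{\Delta_t}{\Delta_{t+1}}\le2\Lambda.
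\end{equation}
By~\eqref{eq:deepproxy} and the inequality $\rho G_t\le\Delta_t/2+\rho^2G_t^2/(2\Delta_t)$,
\[
\Psi_{t+1}\le\Psi_t-\frac{\eta\Delta_t}2+\frac{\rho^2}2\cdot\frac{\eta G_t^2}{\Delta_t}+\frac{\eta^2G_t^2}2.
\]
Summing over $t<n$ and using $\Psi_n\ge0$ yields
\begin{equation}\label{eq:regret}
\sum_{t<n}\eta\Delta_t\le R^2+2\rho^2\Lambda+2\eta F_0\le4R^2.
\end{equation}
The Cauchy--Schwarz inequality, applied with~\eqref{eq:sums} and~\eqref{eq:regret}, bounds the path length:
\[
\norm{\omega_n-\omega_0}\le\sum_{t<n}\eta G_t\le\sqrt{2\Lambda\cdot4R^2}\le3R\sqrt\Lambda.
\]
The next step has length at most $\eta\beta\le1\le R\sqrt\Lambda$, so $\omega_{n+1}\in S$.

By induction,~\eqref{eq:regret} holds for $n=T$. Its left side then exceeds $T\eta\eps\ge4R^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\emph{Construction.} Let $n=2d+1$. Choose an $n\times n$ orthogonal matrix $[X',H,b]$, with $X',H\in\R^{n\times d}$ and $b\in\R^n$, in which each column has distinct nonzero entries. A uniformly random orthogonal matrix has this property almost surely. For small $\sigma>0$, put
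\[
X=X'+\sigma(He_1+b)e_1^\top,\qquad y=Xe_1,\qquad r=-X'e_1.
\]
The rows $x_i$ of $X$ are distinct, as are the rows $t_i$ of $H$, and every $r_i$ is nonzero. For the dataset $\{(x_i,y_i)\}$ and the loss $(z-y)^2$, we have $\min\Flin=0$ and $\Flin(0)=(1+2\sigma^2)/n$.

Choose smooth compactly supported blocks $\phi^{(1)}:\R^d\to\R^d$ and $\phi^{(2)}:\R^d\to\R$, with no parameter $\theta$, such that
\[
\phi^{(1)}(x_i)=t_i-x_i,\qquad\phi^{(2)}(t)=b_i-e_1^\top(t-t_i)+\frac\kappa{r_i}\norm{t-t_i}^2\quad\text{for }t\text{ near }t_i.
\]
The constant $\kappa>0$ is fixed below. Consider the base point
\[
V^{(1)}=U^{(2)}=I,\qquad V^{(2)}=e_1,\qquad W=\sigma e_1^\top.
\]
There the matrix with rows $z^{(2)}(x_i)$ is $H+be_1^\top$, which has rank $d$. The residual vector is $\sigma(He_1+b)-y=r$. Hence $F=1/n\ge(1-\gamma)\Flin(0)$ once $\sigma$ is small.

\emph{Local minimality.} The loss depends on $V^{(2)}$ only through $u=WV^{(2)}$. It suffices to prove local minimality in the variables $(W,u,U^{(2)},V^{(1)})$. Define
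\[
\psi_i=U^{(2)}z^{(1)}(x_i)-t_i,\qquad\rho_i=Wz^{(1)}(x_i)+u(b_i-e_1^\top\psi_i)-y_i.
\]
At the base point $\psi_i=0$, $\rho_i=r_i$ and $u=\sigma$. Put $P=\sum_i\rho_i^2$ and $Z=\sum_i\norm{\psi_i}^2$. Near the base point,
\[
nF=\sum_i\Big(\rho_i+\frac{\kappa u}{r_i}\norm{\psi_i}^2\Big)^2=P+2\kappa\sigma Z+(\text{terms of order at least three}).
\]
The first variations at the base point are
\[
\dot\rho_i=\dot Wt_i+\dot u\,b_i-\sigma e_1^\top\dot U^{(2)}t_i,\qquad\dot\psi_i=\dot U^{(2)}t_i+\dot V^{(1)}(t_i-x_i).
\]
The vector $\dot\rho$ lies in the column span of $[H,b]$, which is orthogonal to $r$. So the base point is critical.

The Hessian of $P$ does not depend on $\kappa$, and its $(W,u)$ block is $2[H,b]^\top[H,b]=2I$. The Hessian of $Z$ is the form $2\sum_i\norm{\dot\psi_i}^2$, which involves only $(U^{(2)},V^{(1)})$. It is positive definite in these variables because $[H,H-X]$ has rank $2d$. By the Schur complement criterion, the Hessian of $P+2\kappa\sigma Z$ is positive definite for large $\kappa$. The base point is then a local minimum.
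\end{proof}

\section{Additional Related Work}\label{sec:related}

Other training guarantees for nonlinear residual networks reach stronger conclusions under more specific assumptions. Du et al.~\cite{DLL19} obtain zero training loss when the width is polynomial in the sample size. Cont et al.~\cite{CRX22} prove linear convergence for a class of deep networks of fixed width. Wang~\cite{Wan26} proves convergence to a neighborhood of a stationary point for general analytic architectures, provided one layer has more parameters than there are training constraints. Allen-Zhu and Li~\cite{AL19} treat structured target functions, and~\cite{HALS18,Dan26} train the blocks one at a time. Our benchmark is more modest, but it is reached by joint training, with arbitrary blocks and with no relation between the width and the sample size.

Several of our ingredients are known. The conservation of differences of squared norms under gradient flow appears in~\cite{DHL18}. It yields convergence rates for two-layer linear networks in~\cite{MTVM21,ZP26}, and the latter work also controls the drift caused by discrete steps. The quantity $Q$ in Theorem~\ref{thm:limit} is of this kind. The quantity $\tau^2$ in~\eqref{eq:potential} is not conserved, because the skip connection breaks the symmetry, and identity~\eqref{eq:identity} uses its rate of change to produce the comparator. Bounding path length through a gradient inequality goes back to \L ojasiewicz~\cite{Loj63} and is used for overparameterized models in~\cite{OS19}. The weight $1+s_t$ in the proof of Theorem~\ref{thm:limit} follows Cerami's compactness condition~\cite{Cer78}.

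Perceptron arguments show that one-hidden-layer leaky ReLU networks learn linearly separable data~\cite{BGMS18}, and also noisy halfspaces~\cite{FCG21}. The latter result was recast as a proxy PL inequality in~\cite{FG21}. Theorem~\ref{thm:zero} is an analogue for a residual branch of any depth with a trained output layer.

\section{Conclusion}

Proxy convexity relative to a suitable potential turns the known landscape results for residual networks into guarantees for training. For Shamir's residual unit with biases, plain SGD is competitive with linear predictors in polynomial time, with no change of architecture. The same holds for GD on deep networks with smooth blocks under the dimension condition of Yun et al.

Our results leave three questions open. The first is whether a unit without biases matches the linear loss from a random initialization in small dimension $d\ge2$. The second is whether some data-independent initialization makes GD succeed when $m\ge d$, despite Proposition~\ref{prop:local}. The third is whether the rate $\eps^{-3}$ for SGD can be improved to the rate $\eps^{-2}$ of the linear model.

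\end{document}
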